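\documentclass[conference]{IEEEtran}

\usepackage[sort,compress]{cite}
\usepackage{mathtools,amssymb,dsfont,bm}
\usepackage[T1]{fontenc}

\newtheorem{problem}{Problem}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\IND{\mathds{1}}
\newcommand\PR{\mathds{P}}
\newcommand\EXP{\mathds{E}}
\newcommand\reals{\mathds{R}}
\newcommand\BLANK{\mathfrak{E}}
\newcommand\ACK{\mathcal{A}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Optimality of threshold strategies for remote estimation by many
sensors sharing Gilbert-Elliott channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study remote estimation of independent autoregressive sources whose
sensors contend for access to Gilbert-Elliott channels. Each sensor sees only
its own source and its own feedback. For one sensor, Chakravorty and Mahajan
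showed that a threshold strategy and a Kalman-like estimator are jointly
optimal. We prove this for any number of heterogeneous sensors and for a class
of \emph{monotone} multi-access channels, which contains priority arbitration
on an arbitrary conflict graph. We also strengthen the conclusion: every
strategy can be replaced by a threshold strategy that generates the same
traffic and stochastically smaller errors at every time. This covers
constraints and infinite horizons, and it makes the problem of each sensor
convex. For identical sensors and free transmissions, the optimal cost is that
of maximum-error-first scheduling. Finally, we show that monotonicity is
necessary, and we determine exactly which feedback links preserve the
single-sensor theorem on a bursty channel.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

Consider a group of sensors, each of which tracks its own autoregressive
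process and reports to a remote receiver. The sensors compete for a shared
medium, and their links suffer bursts of erasures. In every slot, each sensor
decides from local data how strongly to contend. The receiver must estimate
all the processes without delay, including those whose samples did not arrive.

The absence of a packet carries information, so the best estimator depends on
the transmission strategies, and conversely. For a \emph{single} sensor and
symmetric unimodal noise, this circularity has been resolved. It is optimal to
transmit when the error exceeds a threshold and to propagate the last received
sample through the source dynamics. For ideal channels this is due to Hajek,
Mitzel, and Yang~\cite{HMY}, Lipsa and Martins~\cite{LM}, and Nayyar et
al.~\cite{NBTV}. Chakravorty and Mahajan~\cite[Theorem~2]{CM17} proved it for
the Gilbert-Elliott channel with state feedback, and theirs is the theorem that
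we extend. Markov fading, power control, and infinite horizons are treated
in~\cite{Ren,CM20}. Dutta, Singh, and Bhatnagar~\cite{DSB} consider squared
error when only acknowledgments are fed back.

Less is known for several sensors. Joint design has been studied for a single
use of a collision or capture channel~\cite{VM13,VM17,ZVCM}, and asymmetric
strategies can then be optimal~\cite{VM17}. Sequential joint design has been
studied with a scheduler that sees all the sources, for memoryless sources
in~\cite{VGNM} and for two Gauss-Markov sources in~\cite{SG}. Work on
decentralized access with dynamic sources analyzes particular protocols or
takes the estimator as given~\cite{WYB,XGA,MH,CLB}. A well-known example is the
maximum-error-first (try-once-discard) protocol of Walsh, Ye, and
Bushnell~\cite{WYB}. We are not aware of an earlier proof of global optimality
for decentralized sensors that have Markov sources and contend for a channel.

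The decentralized problem has two new difficulties. Sensors can signal to each
other through the channel, as well as to the receiver. Moreover, with local
feedback they need not have any observation in common, so the common
information dynamic program~\cite{NMT} used in~\cite{CM17,CM20} no longer
reduces the problem.

In this paper, we show that the single-sensor structure nevertheless remains
globally optimal (Theorems~\ref{thm:dom} and~\ref{thm:opt}). We solve the
symmetric case explicitly (Theorem~\ref{thm:mef}) and prove converses for the
assumptions on the channel and the feedback (Theorems~\ref{thm:mono}
and~\ref{thm:fb}). Our method is to modify each sensor in a way that the rest
of the network cannot detect.

Several ingredients are borrowed. Replacing a decision region by a centered
interval of equal probability, and propagating the comparison by Riesz's
inequality, comes from~\cite{HMY,LM}. The factorization in
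Lemma~\ref{lem:factor} is a form of the rectangle property of communication
protocols~\cite{KN}; see~\cite{M13} for a related fact in decentralized
control. Our ``plans'' are an analogue of the sequence form of a
game~\cite{vS}. The interchange step in Theorem~\ref{thm:mef} is of the kind
used in~\cite{TE}.

\subsection{The communication system}

There are $n$ sensors, indexed by superscripts. Slots are numbered
$t=1,2,\dots$ up to a horizon $T\le\infty$. A nonnegative function on $\reals$
is \emph{symmetric unimodal} (SU) if it is a nonincreasing function of $|x|$.

\subsubsection{Source model}
Source $i$ starts from $X^i_0=0$ and obeys
\begin{equation}
  X^i_t=a^iX^i_{t-1}+W^i_t,
\end{equation}
where $a^i\in\reals$. The variables $W^i_t$ are mutually independent, and
$W^i_t$ has an SU density $\mu^i$.

\subsubsection{Channel model}
In slot $t$, sensor $i$ chooses an action $U^i_t\in\{0,\dots,L^i\}$. The
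channel produces an outcome $O_t$ from a finite set and returns to sensor $i$
the feedback $Z^i_t=\zeta^i(O_t)$, where $\zeta^i$ is a given function. A
subset $\ACK^i$ of the feedback symbols are acknowledgments. The packet output
is $Y^i_t=X^i_t$ if $Z^i_t\in\ACK^i$, and is the blank symbol $\BLANK$
otherwise.

Condition on the source trajectories, on any private randomness of the
sensors, on $O_{1:t-1}=o_{1:t-1}$, and on $U_t=u$. We assume that $O_t=o$ then
has probability
\begin{equation}\label{eq:product}
  R_t(o\mid o_{1:t-1})\prod_{i=1}^n\kappa^i(\zeta^i(o),u^i)
\end{equation}
for some nonnegative functions $R_t$ and $\kappa^i$. The dependence of $R_t$ on
the past is unrestricted. We call the channel \emph{monotone} if, in addition,
\begin{enumerate}
  \item[(M)] for every $i$ and every $z\notin\ACK^i$, the function
    $u\mapsto\kappa^i(z,u)$ is nonincreasing.
\end{enumerate}
In words, contending more strongly never makes any one kind of non-delivery
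more likely.

\begin{example}[One sensor]\label{ex:one}
  Let the channel state $S_t$ be a finite Markov chain with transition
  matrix~$Q$. Let $p(s,u)$ be the probability of non-delivery in state $s$
  under action $u$, nonincreasing in $u$. Take $O_t=Z_t$ to be $S_t$ together
  with the delivery indicator. Then~\eqref{eq:product} and (M) hold with
  $R_t=Q_{s_{t-1}s}$, $\kappa((s,0),u)=p(s,u)$, and $\kappa((s,1),u)=1-p(s,u)$.
  This is the channel of~\cite{CM20} with finitely many power levels. The
  channel of~\cite{CM17} is the case $s,u\in\{0,1\}$ and $p(s,u)=1-su$.
\end{example}

\begin{example}[Priority arbitration]\label{ex:arb}
  Sensor $i$ has a link that is on ($S^i_t=1$) or off ($S^i_t=0$). The process
  $S_t\in\{0,1\}^n$ is exogenous and otherwise arbitrary. For instance, the
  links may be independent Gilbert-Elliott channels or copies of a single one.
  The sensors are the vertices of a conflict graph, and actions are bids. A bid
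  $u>0$ has rank $\rk^i(u)=nu+i$, and $\rk^i(0)=0$. A sensor is \emph{active}
  if its link is on and its bid is positive. Active sensors are examined in
  decreasing order of rank, and each is admitted unless a neighbor has already
  been admitted. Admitted sensors deliver their samples.

  Let $B^i_t=U^i_t$ if $i$ is admitted and $B^i_t=0$ otherwise. The outcome is
  $O_t=(S_t,B_t)$. Sensor $i$ learns only $Z^i_t=(S^i_t,B^i_t,H^i_t)$, where
  $H^i_t$ is the highest rank of an admitted neighbor (zero if there is none).
  This models collision-free carrier sensing with back-off timers. On the
  complete graph, it models arbitration on a controller area network.

  By induction down the ranks, the admitted set is the unique independent set
  of active sensors that contains a higher-ranked neighbor of every other
  active sensor. Hence~\eqref{eq:product} holds with
  \[
    \kappa^i((s,b,h),u)=
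    \begin{cases}
      \IND\{u=b\}, & b>0,\\
      \IND\{s=0\text{ or }\rk^i(u)\le h\}, & b=0.
    \end{cases}
  \]
  Here $R_t$ equals $\PR(S_t=s\mid s_{1:t-1})$ if $\{i:b^i>0\}$ is an
  independent set of sensors whose links are on, and zero otherwise. The second
  line is nonincreasing in $u$, so (M) holds.
\end{example}

Both conditions are preserved if the sensors are told more about $O_t$. In
Example~\ref{ex:arb}, an admitted sensor may also broadcast a message from a
finite set, such as a quantized sample. To allow this, take the actions to be
pairs (bid, message) in lexicographic order.

\subsubsection{The receiver}
The receiver forms an estimate $\hat X_t\in\reals^n$. We write
$\Delta^i_t=|X^i_t-\hat X^i_t|$ and $\Delta_t=(\Delta^1_t,\dots,\Delta^n_t)$.

\subsection{Information structure and problem formulation}

Sensor $i$ may use a private random seed $\Xi^i$. The seeds are independent of
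each other and of the sources. Decisions are given by Borel functions
\begin{align}
  U^i_t&=f^i_t(X^i_{1:t},Z^i_{1:t-1},\Xi^i),\\
  \hat X_t&=g_t(O_{1:t},Y_{1:t}).
\end{align}
Thus the receiver sees every outcome and every delivered sample. A
\emph{criterion} is a function of the strategies $(\bm f,\bm g)$ of the form
\begin{equation}\label{eq:cost}
  J(\bm f,\bm g)=\sum_{t=1}^T
  \EXP\big[\lambda_t(O_{1:t},U_t)+d_t(O_{1:t},\Delta_t)\big],
\end{equation}
where $\lambda_t,d_t\ge0$, and $d_t$ is Borel and nondecreasing in each
coordinate of $\Delta_t$. The per-step cost $\lambda U_t+d(\Delta_t)$
of~\cite{CM17} is of this form. So are discounted costs and non-additive
distortions such as $\max_i\Delta^i_t$.

\begin{problem}\label{prob}
  Given $N\ge0$, criteria $J_0,\dots,J_N$, and numbers $b_1,\dots,b_N$,
  minimize $J_0(\bm f,\bm g)$ subject to $J_j(\bm f,\bm g)\le b_j$ for
  $1\le j\le N$.
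\end{problem}

\section{Main results}

\subsection{Structure of optimal communication strategies}

The \emph{Kalman-like estimator} $\bm g^*$ is defined by $\hat X^i_0=0$ and
\begin{equation}
  \hat X^i_t=\begin{cases}
    Y^i_t, & Y^i_t\ne\BLANK,\\
    a^i\hat X^i_{t-1}, & Y^i_t=\BLANK.
  \end{cases}
\end{equation}
Sensor $i$ can compute the prediction error of this estimator, which satisfies
$E^i_1=W^i_1$ and
\begin{equation}\label{eq:E}
  E^i_{t+1}=a^iE^i_t\,\IND\{Z^i_t\notin\ACK^i\}+W^i_{t+1}.
\end{equation}
Under $\bm g^*$, we have $\Delta^i_t=|E^i_t|\,\IND\{Z^i_t\notin\ACK^i\}$. A
\emph{threshold strategy} chooses $U^i_t=u$ exactly when
\begin{equation}
  k^i_t(Z^i_{1:t-1},u)\le|E^i_t|<k^i_t(Z^i_{1:t-1},u+1).
\end{equation}
The thresholds are deterministic and nondecreasing in $u$, with
$k^i_t(\cdot,0)=0$ and $k^i_t(\cdot,L^i+1)=\infty$.

We first isolate the part of a sensor's strategy that affects the channel. Fix
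a sensor and drop its index. For a \emph{fixed} string $z_{1:t}$ of feedback
symbols, let
\[
  \bar U_\tau=f_\tau(X_{1:\tau},z_{1:\tau-1},\Xi),\qquad
  K_t=\prod_{\tau=1}^t\kappa(z_\tau,\bar U_\tau),
\]
with $K_0=1$. Let $\bar E_\tau$ be given by~\eqref{eq:E} with $z$ in place of
$Z$. These variables depend only on the sensor's own source and seed. Define
\[
  m_t(z_{1:t-1},u)=\EXP\big[K_{t-1}\IND\{\bar U_t=u\}\big].
\]
These numbers satisfy $\sum_u m_1(u)=1$ and
\begin{equation}\label{eq:plan}
  \sum_u m_{t+1}(z_{1:t},u)=\sum_u\kappa(z_t,u)\,m_t(z_{1:t-1},u).
\end{equation}
We call any nonnegative solution $m$ of these linear equations a \emph{plan}.
For finite $T$, the plans form a polytope.

\begin{lemma}\label{lem:factor}
  Fix $o_{1:t}$, and put $z^i_\tau=\zeta^i(o_\tau)$ and
  $R=\prod_{\tau\le t}R_\tau(o_\tau\mid o_{1:\tau-1})$. Then
  \begin{multline}\label{eq:traffic}
    \PR(O_{1:t}=o_{1:t},U_t=u)\\
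    =R\prod_i m^i_t(z^i_{1:t-1},u^i)\,\kappa^i(z^i_t,u^i).
  \end{multline}
  If $O_{1:t}=o_{1:t}$ has positive probability, then given this event the
  pairs $(X^i,\Xi^i)$ are independent, with laws proportional to
  $K^i_t\,d\PR$.
\end{lemma}

Next we construct thresholds from a plan $m$. Write $\|\rho\|$ for the total
mass of a nonnegative function $\rho$, and let
\[
  (F\rho)(x')=\int\rho(x)\,\mu(x'-ax)\,dx.
\]
Along each feedback string, start from $\rho_1=\mu$. For $1\le u\le L$, let
$k_t(z_{1:t-1},u)$ be the smallest $k\in[0,\infty]$ such that
\begin{equation}\label{eq:quantile}
  \int_{-k}^k\rho_t(e)\,de=\sum_{v<u}m_t(z_{1:t-1},v).
\end{equation}
Let $\rho_{t,u}$ be the restriction of $\rho_t$ to the set on which these
thresholds select action $u$. Then set
\begin{align}
  \rho^+_t&=\sum_u\kappa(z_t,u)\,\rho_{t,u},\\
  \rho_{t+1}&=\begin{cases}
    \|\rho^+_t\|\,\mu, & z_t\in\ACK,\\
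    F\rho^+_t, & z_t\notin\ACK.
  \end{cases}\label{eq:rho}
\end{align}

\begin{lemma}\label{lem:plan}
  For every plan $m$, this recursion defines a threshold strategy $f[m]$ whose
  plan is $m$. For this strategy, $\rho_t$ and $\rho^+_t$ are the densities of
  $\bar E_t$ under $K_{t-1}\,d\PR$ and $K_t\,d\PR$, respectively.
\end{lemma}

\begin{theorem}\label{thm:dom}
  Let the channel be monotone. Let $(\bm f,\bm g)$ be any strategy, let $m^i$
  be the plan of $f^i$, and let $\bm f^*=(f[m^1],\dots,f[m^n])$. Then, for
  every $t$:
  \begin{enumerate}
    \item \emph{Same traffic:} $(O_{1:t},U_t)$ has the same law under $\bm f$
      and $\bm f^*$.
    \item \emph{Smaller errors:} for every $o_{1:t}$ of positive probability
      and every Borel $d\ge0$ that is nondecreasing in each coordinate,
      \[
        \EXP^{\bm f^*\!,\bm g^*}[d(\Delta_t)\mid o_{1:t}]
        \le\EXP^{\bm f,\bm g}[d(\Delta_t)\mid o_{1:t}].
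      \]
  \end{enumerate}
  In particular, $J(\bm f^*,\bm g^*)\le J(\bm f,\bm g)$ for all criteria $J$
  simultaneously.
\end{theorem}

\begin{theorem}\label{thm:opt}
  Let the channel be monotone and let $T\le\infty$.
  \begin{enumerate}
    \item \emph{Structure:} if Problem~\ref{prob} is feasible, it has an
      optimal solution in which every sensor uses a threshold strategy and the
      receiver uses $\bm g^*$.
    \item \emph{Convexity:} for every criterion $J$, the function
      $J((f[m^1],\dots,f[m^n]),\bm g^*)$ is convex in each $m^i$ separately.
  \end{enumerate}
\end{theorem}

The lemmas and both theorems are proved in Section~\ref{sec:structure}.

\begin{remark}
  In the setting of~\cite{CM17}, fixing $\bm g^*$ leaves a Markov decision
  process, from which that paper obtains thresholds that depend on the feedback
  only through $S_{t-1}$. For $n>1$ we claim no such reduction, since older
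  feedback carries information about the other sensors.
\end{remark}

\begin{remark}
  The strategy $f[m^i]$ depends neither on $R_t$ nor on the strategies of the
  other sensors. Hence threshold strategies with $\bm g^*$ also lose nothing in
  the worst case over a family of channel statistics, such as an unknown matrix
  $Q$. Since the comparison holds slot by slot, the same is true for long-run
  average cost, with no stability assumption.
\end{remark}

\begin{remark}
  For $n=1$ and finite $T$, Theorem~\ref{thm:opt} turns the joint design problem
  into a convex program over a polytope, and no randomization is needed to meet
  the constraints. This convexity is in the plan. It differs from the convexity
  in stationary thresholds that is left open in~\cite[Remark~6]{CM20}.
\end{remark}

\subsection{Optimality of maximum-error-first for identical sensors}

Suppose that $a^i=a$ and $\mu^i=\mu$ for all $i$. Let the link states
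$S_t\in\{0,1\}^n$ form a Markov chain whose transition matrix is invariant under
permutations of the sensors. Both examples of Gilbert-Elliott links above are
of this kind when the links have equal parameters. Let $T<\infty$ and
$J=\sum_{t\le T}\EXP[d(\Delta_t)]$, where $d$ is also permutation invariant.
Assume that $\EXP[d(M_t)]<\infty$ for $t\le T$, where
$M^i_t=\sum_{\tau\le t}|a|^{t-\tau}|W^i_\tau|$.

We now let the designer choose the access protocol as well. Let $\mathcal C$ be
the class of all monotone channels, with any alphabets and feedback maps, such
that:
\begin{itemize}
  \item $S_t$ is a component of $O_t$ and follows the given chain whatever the
    actions and past outcomes;
  \item at most one sample is delivered per slot, and only over a link that is
    on.
\end{itemize}
Let $J^{\mathrm{MEF}}$ be the cost of using $\bm g^*$ and always serving the
sensor with the largest $|E^i_t|$ among those whose links are on.

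\begin{theorem}\label{thm:mef}
  The infimum of $J$ over all channels in $\mathcal C$ and all strategies
  $(\bm f,\bm g)$ equals $J^{\mathrm{MEF}}$. It is approached as $L\to\infty$ by
  Example~\ref{ex:arb} on the complete graph, with $L^i=L$, the estimator
  $\bm g^*$, and the constant thresholds $k(u)=(u-1)/\sqrt L$, $1\le u\le L$.
\end{theorem}

The proof is in Section~\ref{sec:mef}.

\subsection{Necessity of monotonicity and of state feedback}

\begin{theorem}\label{thm:mono}
  Consider a channel of the form~\eqref{eq:product} in which each feedback
  symbol of each sensor can occur in the first slot. The following are
  equivalent.
  \begin{enumerate}
    \item For all sources, criteria, and horizons, Problem~\ref{prob} has an
      optimal solution that uses $\bm g^*$ whenever it is feasible.
    \item The actions of each sensor can be relabeled so that (M) holds.
  \end{enumerate}
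\end{theorem}

For $n=1$, every memoryless channel with output feedback has the
form~\eqref{eq:product}, so these channels are classified completely. For
example, the first statement fails if the receiver can tell a dropped packet
from silence. It also fails for the two-user collision channel with observable
collisions, in agreement with~\cite{VM17}.

The form~\eqref{eq:product} requires that a sensor learn the part of the
outcome on which its action had a bearing. To see that this matters, return to
the single-sensor model of~\cite{CM17}. Write $q_s=Q_{s1}$, let $S_0=0$, and
suppose that the channel is bursty: $0<q_0<q_1<1$. The receiver sees
$(S_{1:t},Y_{1:t})$ as before. After slot $t$, the sensor now receives only a
symbol $\Phi_t$ from a finite set, drawn with law $\psi(\cdot\mid S_t,U_t)$.

\begin{theorem}\label{thm:fb}
  The estimator $\bm g^*$ is part of an optimal strategy for every choice of
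  $(a,\mu,d,\lambda,T)$ if and only if $\psi(\cdot\mid0,u)$ and
  $\psi(\cdot\mid1,u)$ have disjoint supports for both $u=0$ and $u=1$.
  Otherwise it is strictly suboptimal in an instance with $T=2$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:converse}.

\begin{remark}
  Thus the theorem of~\cite{CM17} fails if the feedback is lost or corrupted
  with any positive probability, or if it consists of acknowledgments alone. It
  also fails if the feedback is delayed by one more slot, which for $T=2$
  amounts to no feedback. This does not contradict~\cite{DSB}, whose statement
  concerns squared error over an infinite horizon under a stability condition.
\end{remark}

\section{Proof of the structural results}\label{sec:structure}

\subsection{Proof of Lemma~\ref{lem:factor}}

On the event $O_{1:\tau-1}=o_{1:\tau-1}$, we have $U^i_\tau=\bar U^i_\tau$.
Multiplying~\eqref{eq:product} over $\tau\le t$ therefore gives
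\begin{equation}\label{eq:lik}
  \PR(O_{1:t}=o_{1:t}\mid X,\Xi)=R\prod_iK^i_t .
\end{equation}
The pairs $(X^i,\Xi^i)$ are independent a priori, and $K^i_t$ depends only on
the $i$th pair. Bayes' rule gives the second claim. To
obtain~\eqref{eq:traffic}, multiply~\eqref{eq:lik} by
$\prod_i\IND\{\bar U^i_t=u^i\}$ and take expectations.

\subsection{Proof of Lemma~\ref{lem:plan}}

Suppose that $\rho_t$ is the density of $\bar E_t$ under $K_{t-1}\,d\PR$ and
that $\|\rho_t\|=\sum_um_t(z_{1:t-1},u)$. This holds for $t=1$. The left side
of~\eqref{eq:quantile} rises continuously from $0$ to $\|\rho_t\|$ on
$[0,\infty]$, so the thresholds exist and are ordered.

The function $\rho_{t,u}$ is the density of $\bar E_t$ under
$K_{t-1}\IND\{\bar U_t=u\}\,d\PR$. By~\eqref{eq:quantile}, its mass is
$m_t(z_{1:t-1},u)$, so the strategy has the required plan at time $t$.
Multiplying by $\kappa(z_t,u)$ and summing shows that $\rho^+_t$ is the density
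under $K_t\,d\PR$. Since $W_{t+1}$ is independent of $(\bar E_t,K_t)$,
\eqref{eq:E} shows that~\eqref{eq:rho} is the density of $\bar E_{t+1}$ under
$K_t\,d\PR$. It has the required mass by~\eqref{eq:plan}.

\subsection{Majorization with side information and its properties}

A general strategy may depend on the delivered samples, and so may the
estimator. We therefore use a majorization order that averages over these
samples.

For integrable $q\ge0$ on $\reals$, let $q^\sigma$ be its symmetric decreasing
rearrangement. We use the identity
\begin{equation}\label{eq:bathtub}
  \int_{-r}^rq^\sigma=\sup_{|A|\le2r}\int_Aq,
\end{equation}
where $|A|$ is Lebesgue measure. We also use Riesz's
inequality~\cite[Theorem~3.7]{LL}: for integrable $q_1,q_2,q_3\ge0$,
\begin{equation}\label{eq:riesz}
  \int q_1\,(q_2\star q_3)\le\int q_1^\sigma\,(q_2^\sigma\star q_3^\sigma).
\end{equation}
Finally, a convolution of integrable SU functions is SU. Indeed, each is a
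mixture of indicators of centered intervals, and two such indicators convolve
to a centered trapezoid.

Let $p(y,x)\ge0$ be integrable on $\reals^j\times\reals$, where $j=0$ is
allowed. Let $p^\sigma(y,\cdot)$ be the rearrangement of $p(y,\cdot)$, which is
jointly measurable by the layer-cake formula. Define
\[
  \Gamma[p](r)=\int\!\!\int_{-r}^rp^\sigma(y,x)\,dx\,dy .
\]
By~\eqref{eq:bathtub}, $\Gamma[p](r)$ is monotone, subadditive, and positively
homogeneous in $p$, and it is at most $\|p\|$. For a function $\rho$ on
$\reals$, write $p\preceq\rho$ if $\rho$ is SU, $\|p\|=\|\rho\|$, and
\[
  \Gamma[p](r)\le\int_{-r}^r\rho\qquad\text{for all }r\ge0 .
\]
The operator $F$ acts on $p$ in the variable $x$.

\begin{property}\label{prop:predict}
  If $p\preceq\rho$, then $Fp\preceq F\rho$.
\end{property}
\begin{IEEEproof}
  The operator $F$ preserves mass, and $F\rho$ is SU. If $a=0$, both sides of
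  the required inequality equal $\|p\|\int_{-r}^r\mu$. If $a\ne0$, replacing
  $p(y,x)$ by $p(y,x/a)/|a|$ turns $\Gamma[p](r)$ into $\Gamma[p](r/|a|)$, and
  likewise for $\rho$. So we may take $a=1$.

  The function $h=\IND_{[-r,r]}\star\mu$ is SU and continuous, and it vanishes
  at infinity. Hence $h=\int\IND_{[-s,s]}\,\nu(ds)$ for a finite measure $\nu$.
  By~\eqref{eq:riesz}, for $|A|\le2r$ and almost every $y$,
  \[
    \int_A(Fp)(y,x)\,dx\le\int p^\sigma(y,x)\,h(x)\,dx .
  \]
  Take the supremum over $A$ and then integrate over $y$. This gives
  \[
    \Gamma[Fp](r)\le\int\Gamma[p](s)\,\nu(ds)\le\int\rho h=\int_{-r}^rF\rho .
  \]
\end{IEEEproof}

\begin{property}\label{prop:thin}
  Let $p=\sum_{u=0}^Lp_u\preceq\rho$, with $p_u\ge0$. Let
  $0=k_0\le\dots\le k_{L+1}=\infty$, and suppose that
  $\rho_u=\rho\,\IND\{k_u\le|\cdot|<k_{u+1}\}$ has the same mass as $p_u$ for
  each $u$. If $\kappa_0\ge\dots\ge\kappa_L\ge0$, then
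  \[
    \sum_u\kappa_up_u\preceq\sum_u\kappa_u\rho_u .
  \]
\end{property}
\begin{IEEEproof}
  Put $p_{\le v}=\sum_{u\le v}p_u$, and define $\rho_{\le v}$ likewise. The
  function $\rho_{\le v}=\rho\,\IND\{|\cdot|<k_{v+1}\}$ is SU, and
  \begin{align*}
    \Gamma[p_{\le v}](r)&\le\min\big\{\Gamma[p](r),\|p_{\le v}\|\big\}\\
    &\le\min\Big\{\int_{-r}^r\rho,\ \|\rho_{\le v}\|\Big\}
    =\int_{-r}^r\rho_{\le v}.
  \end{align*}
  Thus $p_{\le v}\preceq\rho_{\le v}$. Let $\delta_v=\kappa_v-\kappa_{v+1}\ge0$,
  with $\kappa_{L+1}=0$. The two sums in the statement equal
  $\sum_v\delta_vp_{\le v}$ and $\sum_v\delta_v\rho_{\le v}$. The claim follows
  because $\Gamma$ is subadditive and positively homogeneous.
\end{IEEEproof}

\subsection{Comparison for one sensor}

Fix a sensor, an arbitrary strategy with plan $m$, and a string $z_{1:t}$. Let
$\bar Y=(X_\tau:\tau<t,\ z_\tau\in\ACK)$ be the samples delivered before time
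$t$. The vector $X_{1:t}$ has a density and the weights $K_\tau$ are bounded.
Hence $(\bar Y,X_t)$ has a density $p_t$ under $K_{t-1}\,d\PR$ and a density
$p^+_t$ under $K_t\,d\PR$. Let $\rho_t$ and $\rho^+_t$ be the densities
associated with $f[m]$.

\begin{lemma}\label{lem:compare}
  We have $p_t\preceq\rho_t$. If $z_t\notin\ACK$, then also
  $p^+_t\preceq\rho^+_t$.
\end{lemma}
\begin{IEEEproof}
  We use induction on $t$, starting from $p_1=\rho_1=\mu$. Assume that
  $p_t\preceq\rho_t$. Let $p_{t,u}$ be the density of $(\bar Y,X_t)$ under
  $K_{t-1}\IND\{\bar U_t=u\}\,d\PR$. Then
  \[
    p_t=\sum_up_{t,u},\qquad p^+_t=\sum_u\kappa(z_t,u)\,p_{t,u}.
  \]
  Moreover, $\|p_{t,u}\|=m_t(z_{1:t-1},u)=\|\rho_{t,u}\|$, and hence
  $\|p^+_t\|=\|\rho^+_t\|$.

  Suppose that $z_t\notin\ACK$. By (M) and Property~\ref{prop:thin},
  $p^+_t\preceq\rho^+_t$. Since $W_{t+1}$ is independent of $(X_{1:t},\Xi)$, we
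  have $p_{t+1}=Fp^+_t$. Property~\ref{prop:predict} now gives
  $p_{t+1}\preceq\rho_{t+1}$.

  Suppose that $z_t\in\ACK$. Then $X_t$ joins the delivered samples, and
  \[
    p_{t+1}((y,x),x')=p^+_t(y,x)\,\mu(x'-ax).
  \]
  Therefore
  $\Gamma[p_{t+1}](r)=\|p^+_t\|\int_{-r}^r\mu=\int_{-r}^r\rho_{t+1}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:dom}}

By Lemma~\ref{lem:plan}, $\bm f$ and $\bm f^*$ have the same plans. Part~1
follows from~\eqref{eq:traffic}.

For part~2, we use the following fact, which follows by realizing each
coordinate as a quantile of an independent uniform variable. If two product
measures on $[0,\infty)^n$ have pointwise ordered marginal distribution
functions, then the one with the larger distribution functions gives the
smaller integral of~$d$.

Condition on $O_{1:t}=o_{1:t}$ under $(\bm f,\bm g)$. By
Lemma~\ref{lem:factor}, the sensors are independent. Now condition also on the
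values $y^i$ of the samples delivered by each sensor $i$. The sensors remain
independent, and $\hat X_t$ becomes a constant. So the coordinates of $\Delta_t$
are conditionally independent. If $z^i_t\notin\ACK^i$,
then~\eqref{eq:bathtub} bounds the conditional probability of
$\{\Delta^i_t\le r\}$ by
\[
  G^i(r\mid y^i)=
  \frac{\int_{-r}^r(p^{i+}_t)^\sigma(y^i,x)\,dx}{\int p^{i+}_t(y^i,x)\,dx}.
\]
This is a distribution function in $r$. If $z^i_t\in\ACK^i$, put
$G^i(r\mid y^i)=1$ for all $r\ge0$. By the fact above,
\[
  \EXP[d(\Delta_t)\mid o_{1:t},y]\ge\int d(r)\prod_iG^i(dr^i\mid y^i).
\]
Each factor depends only on its own $y^i$, and the $y^i$ are independent given
$o_{1:t}$. Averaging over them gives
\[
  \EXP[d(\Delta_t)\mid o_{1:t}]\ge\int d(r)\prod_i\bar G^i(dr^i).
\]
Here $\bar G^i$ is a unit mass at zero if $z^i_t\in\ACK^i$. Otherwise, by
Lemma~\ref{lem:compare},
\begin{equation}\label{eq:cdf}
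  \bar G^i(r)=\frac{\Gamma[p^{i+}_t](r)}{\|p^{i+}_t\|}
  \le\frac{\int_{-r}^r\rho^{i+}_t}{\|\rho^{i+}_t\|}.
\end{equation}

Under $(\bm f^*,\bm g^*)$, Lemmas~\ref{lem:factor} and~\ref{lem:plan} show that
the $\Delta^i_t$ are independent given $o_{1:t}$. Each is zero if
$z^i_t\in\ACK^i$, and otherwise has the right side of~\eqref{eq:cdf} as its
distribution function. A second use of the fact proves part~2. The statement
about $J$ follows by applying both parts to each term of~\eqref{eq:cost}.

\subsection{Proof of Theorem~\ref{thm:opt}}

By Theorem~\ref{thm:dom}, we may restrict Problem~\ref{prob} to threshold
strategies with $\bm g^*$. Their thresholds range over a closed subset of a
countable product of copies of $[0,\infty]$, which is compact and metrizable.

By~\eqref{eq:lik}, the $t$th term of a criterion equals
\[
  \sum_{o_{1:t}}R\;\EXP\Big[\big(\lambda_t(o_{1:t},\bar U_t)
  +d_t(o_{1:t},\bar\Delta_t)\big)\prod_iK^i_t\Big],
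\]
where $\bar\Delta^i_t=|\bar E^i_t|\,\IND\{z^i_t\notin\ACK^i\}$. For fixed
$o_{1:t}$, the variables $\bar E^i_\tau$ have densities and do not depend on the
thresholds. Take a convergent sequence of threshold strategies. Almost surely,
no $|\bar E^i_\tau|$ equals a limiting threshold, so the integrand eventually
equals its value at the limit. By Fatou's lemma, every criterion is lower
semicontinuous. The feasible set is therefore compact and nonempty, and $J_0$
attains its minimum on it. This proves part~1.

For part~2, fix the plans of the other sensors. Let sensor $i$ use its seed to
follow $f[m]$ with probability $\theta$ and $f[m']$ otherwise. This strategy has
plan $\theta m+(1-\theta)m'$, and its cost is the corresponding average of the
two costs. By Theorem~\ref{thm:dom}, $f[\theta m+(1-\theta)m']$ costs no more.

\section{Proof of optimality of maximum-error-first}\label{sec:mef}

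Fix a channel in $\mathcal C$. By Theorem~\ref{thm:dom}, it is enough to bound
the cost of strategies that use $\bm g^*$. For $r\in[0,\infty)^n$, let $r^{(i)}$
be $r$ with its $i$th coordinate set to zero. Define $V_{T+1}=0$ and
\begin{align*}
  V^+_t(r,s)&=d(r)+\EXP\big[V_{t+1}(|ar+W|,S_{t+1})\mid S_t=s\big],\\
  V_t(r,s)&=\min\Big\{V^+_t(r,s),\ \min_{i:\,s^i=1}V^+_t(r^{(i)},s)\Big\}.
\end{align*}
Here $W$ has independent coordinates with density $\mu$, and absolute values
are taken coordinatewise.

Given $(X_{1:t},\Xi,O_{1:t})$, the vector $|E_{t+1}|$ has the law of
$|a\Delta_t+W|$, because $\mu$ is even. It is conditionally independent of
$S_{t+1}$. Also, $\Delta_t$ is one of the vectors over which the minimum in
$V_t(|E_t|,S_t)$ is taken. Therefore
\begin{multline}\label{eq:verify}
  \EXP\big[d(\Delta_t)+V_{t+1}(|E_{t+1}|,S_{t+1})\big]\\
  =\EXP[V^+_t(\Delta_t,S_t)]\ge\EXP[V_t(|E_t|,S_t)].
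\end{multline}
Iterating gives $J\ge\EXP[V_1(|W_1|,S_1)]$.

The probability $\PR(|ar^i+W^i|\le x)=(\IND_{[-x,x]}\star\mu)(ar^i)$ is
nonincreasing in $r^i\ge0$. By backward induction, $V_t$ and $V^+_t$ are
nondecreasing in $r$. They are also invariant under simultaneous permutations
of $r$ and $s$. Suppose that $s^i=s^j=1$ and $r^i\ge r^j$. Exchanging
coordinates $i$ and $j$ fixes $s$ and turns $r^{(j)}$ into a vector that is at
least $r^{(i)}$. Hence
\[
  V^+_t(r^{(i)},s)\le V^+_t(r^{(j)},s)\le V^+_t(r,s).
\]
So maximum-error-first gives equality in~\eqref{eq:verify}, and the lower bound
equals $J^{\mathrm{MEF}}$.

For the converse inequality, run maximum-error-first and the $L$-level protocol
on the same noise and link states. Under the former, the numbers
$|E^1_t|,\dots,|E^n_t|$ are almost surely distinct for each $t\le T$. The
thresholds have spacing $1/\sqrt L$ and extend to $(L-1)/\sqrt L$. Thus, almost
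surely, the two systems serve the same sensors up to time $T$ once $L$ is large
enough. Since $\Delta_t\le M_t$, dominated convergence completes the proof of
Theorem~\ref{thm:mef}.

\section{Proof of the converse results}\label{sec:converse}

\subsection{Proof of Theorem~\ref{thm:mono}}

The second statement implies the first by Theorem~\ref{thm:opt}. Suppose that
the second fails for sensor $i$. Then the vectors
$(\kappa^i(z,u))_{z\notin\ACK^i}$ are not totally ordered coordinatewise, so two
actions $u$ and $v$ give incomparable vectors.

Take $T=1$. Impose the constraints $\PR(U^j_1=w)\le1/(L^j+1)$ for all $j\ne i$
and all $w$; there are none if $n=1$. The other actions are then independent
and uniform. Under action $w$, sensor $i$ receives $z$ with probability
$P_w(z)=c(z)\kappa^i(z,w)$, where $c(z)>0$ because $z$ can occur. So $P_u$ and
$P_v$ are also incomparable outside $\ACK^i$.

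Let $X^i_1$ be uniform on $[-2,2]$, and let the distortion be
$\IND\{\Delta^i_1>1\}$. Charge $P_w(\ACK^i)$ for an action $w\in\{u,v\}$ of
sensor $i$, and charge $1$ for its other actions. Suppose that the receiver
reports the sample when it is delivered, and reports $\hat x_z$ when
$Z^i_1=z\notin\ACK^i$. Given $X^i_1=x$, an action $w\in\{u,v\}$ costs
\[
  1-\sum_{z\notin\ACK^i}P_w(z)\,\IND\{|x-\hat x_z|\le1\},
\]
and every other action costs at least $1$. Under $\bm g^*$ all $\hat x_z$ are
zero, so the least cost is
\[
  1-\tfrac12\max_{w\in\{u,v\}}\sum_{z\notin\ACK^i}P_w(z).
\]
Instead, let $\hat x_z=1$ if $P_u(z)\ge P_v(z)$ and $\hat x_z=-1$ otherwise. Let
the sensor choose $u$ if $x>0$ and $v$ otherwise. The cost is now
\[
  1-\tfrac12\sum_{z\notin\ACK^i}\max_{w\in\{u,v\}}P_w(z),
\]
which is strictly smaller by incomparability.

\subsection{Proof of Theorem~\ref{thm:fb}}

If the supports are disjoint for both actions, the sensor can recover $S_t$
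from $(\Phi_t,U_t)$. Conversely, a sensor that learns $S_t$ can simulate
$\Phi_t$ with its seed. The problem is then equivalent to
Example~\ref{ex:one}, and Theorem~\ref{thm:opt} applies. In the remaining two
cases we take $T=2$. Recall that $\PR(S_1=1)=q_0$.

\subsubsection{The supports overlap for $u=1$}
Take standard Gaussian noise, squared error, $\lambda=1$, and
$0<a<\sqrt{q_0/2}$. Fix $\bm g^*$ and let the sensor use its best response,
obtained by backward induction. The cost in slot~2 is
\[
  (1-S_2)E_2^2+\big[U_2+(1-U_2)S_2E_2^2\big].
\]
With the best choice of $U_2$, the bracket has conditional expectation in
$[0,1]$. Given $X_1=x$, transmitting in slot~1 does not increase the expectation
of the first term. It lowers the expected cost of slot~1 by $q_0x^2-1$. Hence
the sensor transmits in slot~1 whenever $x$ lies in the nonempty interval
$I=(\sqrt{2/q_0},\,1/a)$.

Fix $x\in I$ and a symbol $\varphi$ with $\psi(\varphi\mid1,1)>0$. After
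receiving $\varphi$, the sensor is silent in slot~2 when
\[
  \alpha W_2^2+\beta(ax+W_2)^2<1,
\]
and, apart from a null event, transmits otherwise. Here $\alpha>0$ and
$\beta\ge0$ are the conditional probabilities that $(S_1,S_2)$ equals $(1,1)$
and $(0,1)$, respectively. The inequality defines a bounded open interval of
values of $W_2$, which contains zero because $ax<1$. Its midpoint is
$-\beta ax/(\alpha+\beta)\le0$. The midpoint is negative when $\varphi$ lies in
both supports.

The integral of $w\mu(w)$ over such an interval has the sign of the midpoint.
Therefore $\EXP[W_2\IND_D]<0$ for the event
\[
  D=\{Y_1\in I,\ S_2=1,\ Y_2=\BLANK\}.
\]
The receiver observes $D$, and on $D$ its error is $W_2$. Adding
$\EXP[W_2\mid D]$ to its estimate on $D$ strictly lowers the cost.

\subsubsection{The supports overlap only for $u=0$}
Let $\varepsilon>0$ be the mass that $\psi(\cdot\mid0,0)$ gives to the support
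of $\psi(\cdot\mid1,0)$, and put $\eta=(1-q_0)\varepsilon\in(0,1)$. Take $a=6$
and noise uniform on $[-1,1]$. For small $\gamma>0$, let $d(0)=0$ and
\begin{align*}
  d(r)&=1-\gamma\,\IND\{r\le\tfrac12\}\quad\text{for }r>0,\\
  \lambda&=q_0\Big(1+\gamma\,\frac{1-q_1}{2(1-\eta)}\Big).
\end{align*}
Let $\bm g_c$ agree with $\bm g^*$, except that $\hat X_2=c$ when
$(S_1,S_2)=(0,1)$ and no packet arrives. Thus $\bm g_0=\bm g^*$. We compute the
best response to $\bm g_c$.

In slot~2, a transmission saves between $(1-\gamma)b$ and $b$ in expected
distortion, where $b$ is the sensor's conditional probability that $S_2=1$. If
the sensor is certain that $S_1=0$, then $b=q_0<\lambda$ and it stays silent.
Otherwise $b$ is one of finitely many numbers larger than $q_0$, so for small
$\gamma$ it transmits.

Given $X_1=x$, put
\[
  \iota=\IND\{|x|\le\tfrac12\},\qquad h_c=\PR(|6x+W_2-c|\le\tfrac12),
\]
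and let $D_c=1-\gamma h_c$ and $C=(1-q_0)[q_0D_c+(1-q_0)D_0]$. The total
expected costs of transmitting and of staying silent in slot~1 are,
respectively,
\begin{align*}
  A_1&=\lambda+(1-q_0)(1-\gamma\iota)+C\\
     &\quad+q_0\big[\lambda+(1-q_1)(1-\gamma/2)\big],\\
  A_0&=(1-\gamma\iota)+C+\eta(\lambda-q_0D_c)\\
     &\quad+q_0\big[\lambda+(1-q_1)D_0\big].
\end{align*}
The term with $\eta$ accounts for the event that $S_1=0$ but the sensor is not
certain of this. Substituting the value of $\lambda$ gives
\begin{equation}\label{eq:gap}
  A_0-A_1=q_0\gamma\big[\eta h_c-\iota-(1-q_1)h_0\big].
\end{equation}

As a function of $x$, $h_c$ is a translate of $h_0$ and is positive exactly
when $|x-c/6|<1/4$. For both $c=0$ and $c=9/2$, this set lies in $[-1,1]$. Since
$X_1$ is uniform, $\EXP[A_0]$ is the same for these two values of $c$.

For $c=0$, we have $\iota=1$ wherever $h_c>0$. So~\eqref{eq:gap} is never
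positive, and the least cost under $\bm g^*$ is $\EXP[A_0]$. For $c=9/2$,
\eqref{eq:gap} is positive on $(1/2,1)$, where $\iota=h_0=0$. The least cost is
then $\EXP[\min\{A_0,A_1\}]<\EXP[A_0]$.

\section{Conclusion}

Threshold transmission and Kalman-like estimation remain globally optimal when
any number of sensors contend for a monotone channel using local feedback. The
reason is that a sensor affects the rest of the network only through its plan,
and the threshold strategy has the smallest errors among all strategies with a
given plan. For identical sensors and free transmissions, this identifies
maximum-error-first as optimal. Neither monotonicity nor exact state feedback
can be dropped in general.

Some questions remain open. For heterogeneous sensors, we have shown convexity
only in each plan separately, and the size of a plan grows exponentially with
the horizon. Our results therefore do not give an efficient algorithm for the
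thresholds. It would also be useful to bound the loss of the Kalman-like
estimator on channels that are nearly monotone, such as carrier sensing with
rare collisions.

\end{document}
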